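# The Optimal Size of Branch-and-Bound Trees for Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank matrix completion asks for an $n\times m$ matrix of rank at most $k$ that best fits a set of observed entries. Bertsimas, Cory-Wright, Lo, and Pauphilet proved that eigenvector branching finds an $\epsilon$-feasible, superoptimal solution in finitely many rounds. Their argument allows a number of rounds exponential in $n^2$. We show that branching at a maximum-determinant point of each node gives the same guarantee with a tree of depth $O(k/\epsilon)$ and size $\exp(O(k^2/\epsilon))$, whatever the dimensions and the data. With regularization parameter $\gamma$, a relative gap $\delta$ is certified with $(1+k\gamma/(n\delta))^{O(nk)}$ nodes. For $\gamma\ge1$, $m\ge n\ge 3k$, and small $\delta$, we prove that no branching scheme based on the matrix perspective relaxation improves this exponent by more than a constant factor. We also obtain a deterministic approximation scheme for arbitrary observation patterns, whose running time is $\exp(O(k^2\gamma/\delta))$ times a fixed polynomial.

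## 1. Introduction

This paper determines how many branch-and-bound nodes are needed to certify near-optimality in low-rank matrix completion. The input consists of entries $A_{ij}$ for $(i,j)\in\mathcal I\subseteq[n]\times[m]$, a rank bound $k$, and a parameter $\gamma>0$. The problem is

$$
Z^\star=\min_{X\in\mathbb R^{n\times m}}\ F(X):=\frac1{2\gamma}\|X\|_F^2+\frac12\sum_{(i,j)\in\mathcal I}(X_{ij}-A_{ij})^2\quad\text{s.t.}\quad \operatorname{Rank}(X)\le k. \tag{1}
$$

Transposing if necessary, we assume $1\le k\le n\le m$.

Bertsimas, Cory-Wright, Lo, and Pauphilet (2023), henceforth BCLP, represent the column space of $X$ by a projection $Y=UU^\top$. They relax this equation to $Y\succeq UU^\top$ and branch along eigenvectors of $Y-UU^\top$. Their Theorem 1 states that finitely many rounds yield a relaxed solution with two properties. It is *$\epsilon$-feasible*, meaning $Y-UU^\top\preceq\epsilon I$, and *superoptimal*, meaning that its value is at most $Z^\star$.

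Their proof packs balls in the space of pairs $(Y,U)$. Made quantitative, it gives $(Ck/\epsilon)^{n(n+1)/2+nk}$ rounds for an absolute constant $C$, and each round adds a level to the tree. We show that a suitable choice of branching point and breakpoints reduces the number of levels to $O(k/\epsilon)$ and makes the size of the tree optimal up to a constant in the exponent.

### 1.1. Literature Review

Our work draws on four lines of research.

*Branching.* Eigenvector disjunctions are due to Saxena et al. (2010) and were used for branching by Anstreicher (2022) and BCLP. The idea of using more than two pieces per coordinate appears in BCLP's Remark 2. We know of no later quantitative improvement of their convergence theorem. Our lower bound uses a midpoint argument in the tradition of Lubin et al. (2022); see Dey et al. (2023) for lower bounds on tree size in integer programming.

*Relaxations.* The projection formulation and the matrix perspective relaxation come from Bertsimas, Cory-Wright, and Pauphilet (2022, 2023). Stronger relaxations with additional moment variables are given by BCLP and by Cory-Wright and Pauphilet (2026). Our upper bounds need only the perspective relaxation.

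*Approximation schemes.* Low-rank approximation with weights or missing data is NP-hard even for rank one (Gillis and Glineur 2011). The schemes of Razenshteyn et al. (2016) and Ban et al. (2019) have running times exponential in the rank of the weight matrix, which can be $n$ here. Bhaskara et al. (2021) allow arbitrary weights, with additive error and an output of rank larger than $k$.

*Potential functions.* The closest idea to ours is global correlation rounding (Barak et al. 2011), in which a potential bounds the number of conditioning steps needed to make a covariance matrix small. Anderson et al. (2026) use it to approximate entrywise $\ell_p$ low-rank problems, for even $p$, in time $(nm)^{\mathrm{poly}(k/\delta)}$. Jeronimo et al. (2026) obtain hierarchy levels independent of the dimension for separability in Hilbert–Schmidt norm. These methods solve relaxations whose size is the dimension raised to a power depending on the accuracy. Our relaxations keep their original matrix dimensions.

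Our potential is the log-determinant rank surrogate of Fazel et al. (2003), which we maximize rather than minimize. Its analysis starts from the Pythagorean inequality for Bregman projections (Bregman 1967). Choosing iterates inside a level set of the objective follows Lemaréchal et al. (1995).

### 1.2. Contributions

We make three contributions.

First, we obtain the conclusion of BCLP's Theorem 1 with a tree that has (Theorem 1)

$$
\text{depth}\le 1+n\log\Big(1+\frac{64k}{n\epsilon}\Big)\le1+\frac{64k}{\epsilon},\qquad
\text{size}\le\Big(1+\frac{64k}{n\epsilon}\Big)^{3nk}\le e^{192k^2/\epsilon}.
$$

Some change to their procedure is necessary, because as stated it can reach depth $e^{\Omega(n)}$ for fixed $k$ and $\epsilon$ (Proposition 1).

Second, we convert the output into a matrix of rank at most $k$ with a certified relative gap $\delta$ (Corollary 1). This yields an approximation scheme for (1) in the bit model (Corollary 2).

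Third, we prove a matching lower bound for every convex branching scheme that uses the perspective relaxation (Theorem 2). For $n\ge3k$, $\gamma\ge1$, and $\delta$ below an absolute constant, the worst-case size $N$ of the smallest such tree satisfies

$$
\log N=\Theta\Big(nk\log\Big(1+\frac{k\gamma}{n\delta}\Big)\Big),
$$

with absolute constants. In particular, $\log N=\Theta(k^2\gamma/\delta)$ for all $n\ge k\gamma/\delta$.

### 1.3. Structure

Section 2 recalls the relaxation and the disjunctions, and introduces the potential. Section 3 presents the algorithm and bounds its tree. Section 4 proves the lower bound. Two proofs are deferred to the Electronic Companion.

### 1.4. Notations

We write $[n]=\{1,\dots,n\}$, and $\mathcal S^n$ for the symmetric $n\times n$ matrices. Projections are orthogonal, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. For a pair $W=(Y,U)$, the *residual* is $\Sigma=Y-UU^\top$. Accents carry over, so that $\hat\Sigma$ is the residual of $\hat W=(\hat Y,\hat U)$. The root of a tree has depth zero. We set

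$$\phi(r)=r-1-\log r\qquad(r>0).$$

This function is convex and nonnegative, decreasing on $(0,1]$, and increasing on $[1,\infty)$.

## 2. Relaxations, Disjunctions, and Branching Points

In this section, we relate $\epsilon$-feasibility to the optimality gap, show that an arbitrary relaxed optimum can be a poor branching point, and propose a replacement.

### 2.1. The Perspective Relaxation and Its Disjunctions

Let

$$\mathcal R=\{(Y,U)\in\mathcal S^n\times\mathbb R^{n\times k}:\ UU^\top\preceq Y\preceq I,\ \operatorname{tr}Y\le k\}.$$

This set is compact and convex. The matrix perspective relaxation minimizes over $\mathcal R$ the function

$$
f(Y)=\min_{X,\Theta}\Big\{\frac1{2\gamma}\operatorname{tr}\Theta+\frac12\sum_{(i,j)\in\mathcal I}(X_{ij}-A_{ij})^2:\ \begin{pmatrix}Y&X\\X^\top&\Theta\end{pmatrix}\succeq0\Big\}. \tag{2}
$$

The constraint in (2) says that $X=Y^{1/2}V$ and $\Theta\succeq V^\top V$ for some $V$. Hence (2) separates into one ridge regression per column. Let $S_j$ be the set of observed rows in column $j$, and let $a_j$ list the observed values. Solving the regressions gives the known formula

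$$
f(Y)=\frac12\sum_{j=1}^m a_j^\top(I+\gamma Y_{S_jS_j})^{-1}a_j. \tag{3}
$$

The minimizer $X(Y)$ has columns $\gamma Y_{[n],S_j}(I+\gamma Y_{S_jS_j})^{-1}a_j$. Thus $f$ is continuous and convex, and $\operatorname{Rank}X(Y)\le\operatorname{Rank}Y$.

If $Y\preceq I$, then $\|Y^{1/2}V\|_F\le\|V\|_F$, so $F(X(Y))\le f(Y)$. Conversely, if $P$ is a projection with $PX=X$, then taking $V=X$ gives $f(P)\le F(X)$. Therefore $Z^\star$ is the minimum of $f$ over rank-$k$ projections.

**Lemma 1.** *If $(Y,U)\in\mathcal R$ is $\epsilon$-feasible, then $X=X(UU^\top)$ has rank at most $k$ and $F(X)\le(1+\gamma\epsilon)f(Y)$.*

*Proof of Lemma 1.* Put $P=UU^\top$, so that $0\preceq P\preceq I$ and $Y\preceq P+\epsilon I$. For every $S\subseteq[n]$,

$$I+\gamma Y_{SS}\preceq(1+\gamma\epsilon)(I+\gamma P_{SS}).$$

Inverting and using (3) gives $F(X)\le f(P)\le(1+\gamma\epsilon)f(Y)$. ∎

For a unit vector $x$ and a box $B=\prod_{j=1}^k[l_j,r_j]$, let $\mathcal D(x,B)$ be the polyhedron of pairs $(Y,U)$ such that

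$$u:=U^\top x\in B,\qquad x^\top Yx\le\sum_{j=1}^k\big((l_j+r_j)u_j-l_jr_j\big).$$

Subtracting $\|u\|^2$, the last inequality becomes

$$
x^\top\Sigma x\le\sum_{j=1}^k(u_j-l_j)(r_j-u_j). \tag{4}
$$

If a family of boxes covers $[-1,1]^k$, the corresponding polyhedra therefore cover every point of $\mathcal R$ with $\Sigma=0$. We use two such families.

- The *two-piece disjunction* at $\hat U$ cuts coordinate $j$ at $(\hat U^\top x)_j$, giving $2^k$ boxes.
- The *uniform $q$-piece disjunction* cuts each coordinate into $q$ equal intervals, giving $q^k$ boxes. On each of them, (4) implies $x^\top\Sigma x\le k/q^2$.

### 2.2. Failure of Branching at Arbitrary Relaxed Optima

In each round, the procedure of BCLP's Theorem 1 takes any minimizer $\hat W$ of $f$ among the points of $\mathcal R$ that satisfy all earlier disjunctions. Unless $\hat W$ is $\epsilon$-feasible, it adds the two-piece disjunction at $\hat U$ along a leading eigenvector of $\hat\Sigma$. The freedom in choosing the minimizer rules out any bound independent of $n$. We prove the following in Section EC.1.

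**Proposition 1.** *Let $k=1$ and $\epsilon<1/3$, and let $n=m$ be even. Suppose that only the diagonal of $A=I$ is observed. Then this procedure has a run with at least $\lfloor e^{n/16}/2\rfloor$ rounds, whose iterates all lie on one branch.*

### 2.3. Branching at Maximum-Determinant Points

Fix $0<\epsilon\le1$ and set

$$\eta=\frac{\epsilon}{64},\qquad H=n\log\Big(1+\frac{k}{n\eta}\Big)\le\frac k\eta .$$

Our potential on $\mathcal R$ is

$$
\Psi(W)=\log\det\Big(I+\frac{\Sigma}{\eta}\Big)=\log\det\begin{pmatrix}\eta I+Y&U\\U^\top&I\end{pmatrix}-n\log\eta. \tag{5}
$$

The second expression shows that $\Psi$ is concave. Since $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le k$, the inequality of arithmetic and geometric means gives $0\le\Psi\le H$.

We branch at a maximizer of $\Psi$. The next lemma shows that a substantial change in either $x^\top\Sigma x$ or $U^\top x$ then forces $\Psi$ down. The function $h$ will be zero except in Section EC.2.

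**Lemma 2.** *Let $\mathcal L\subseteq\mathcal R$ be convex, let $h:\mathcal L\to\mathbb R$ be convex, and let $\hat W$ maximize $G=\Psi-h$ over $\mathcal L$. For $W\in\mathcal L$ and a unit vector $x$, put $\Delta=U-\hat U$ and $\sigma=\eta+x^\top\hat\Sigma x$. Then*

$$
G(\hat W)-G(W)\ \ge\ \phi\Big(\frac{\eta+x^\top\Sigma x}{\sigma}\Big)+\frac{\|\Delta^\top x\|^2}{\sigma}. \tag{6}
$$

*Proof of Lemma 2.* Write $C=\eta I+\Sigma$ and $\hat C=\eta I+\hat\Sigma$. The residual $\Sigma_\alpha$ of $W_\alpha=(1-\alpha)\hat W+\alpha W$ satisfies

$$\eta I+\Sigma_\alpha=(1-\alpha)\hat C+\alpha C+\alpha(1-\alpha)\Delta\Delta^\top.$$

Optimality of $\hat W$ and convexity of $h$ give $\Psi(W_\alpha)-\Psi(\hat W)\le\alpha(h(W)-h(\hat W))$. Dividing by $\alpha$ and letting $\alpha\downarrow0$, we obtain

$$\operatorname{tr}(\hat C^{-1}C)-n+\operatorname{tr}(\Delta^\top\hat C^{-1}\Delta)\le h(W)-h(\hat W).$$

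Let $\mu_1,\dots,\mu_n>0$ be the eigenvalues of $\hat C^{-1}C$. Since $\Psi(\hat W)-\Psi(W)=-\sum_i\log\mu_i$, it follows that

$$G(\hat W)-G(W)\ge\sum_{i=1}^n\phi(\mu_i)+\operatorname{tr}(\Delta^\top\hat C^{-1}\Delta).$$

The quotient $x^\top Cx/x^\top\hat Cx$ lies between the smallest and largest $\mu_i$. As $\phi$ is convex and nonnegative, its value at this quotient is at most $\sum_i\phi(\mu_i)$. Finally, Cauchy–Schwarz gives $(x^\top v)^2\le\sigma\,v^\top\hat C^{-1}v$ for each column $v$ of $\Delta$. Summing over the columns proves (6). ∎

## 3. A Centered Branch-and-Bound Algorithm

In this section, we turn Lemma 2 into an algorithm and bound its tree. We then derive guarantees on the optimality gap and examine the role of the number of pieces.

### 3.1. Pseudocode and Complexity Guarantees

The algorithm maintains an $\epsilon$-feasible incumbent of value $\tau$. At each node, it maximizes $\Psi$ among the points of value at most $\tau$. If the maximizer has a large residual, it branches. Otherwise, it minimizes $f$ over

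$$\mathcal T(\hat U)=\{W\in\mathcal R:\ \Sigma+(U-\hat U)(U-\hat U)^\top\preceq\epsilon I\}.$$

The terms quadratic in $U$ cancel, so $\mathcal T(\hat U)$ is compact and convex. All of its points are $\epsilon$-feasible.

> **Algorithm 1.** Set $q=\lceil\sqrt{k/\eta}\,\rceil$ and $\tau=+\infty$. Open the root node $\mathcal R$. While there is an open node, remove any open node $\mathcal N$ and process it as follows.
>
> 1. **Bound.** If $\mathcal N$ is empty or $\min_{\mathcal N}f\ge\tau$, fathom $\mathcal N$ and skip the remaining steps.
> 2. **Center.** Compute a maximizer $\hat W$ of $\Psi$ over $\mathcal L_{\mathcal N}=\{W\in\mathcal N:f(Y)\le\tau\}$. Let $x$ be a leading unit eigenvector of $\hat\Sigma$.
> 3. **Branch.** If $x^\top\hat\Sigma x>\epsilon/4$, open the $q^k$ children $\mathcal N\cap\mathcal D(x,B)$ of the uniform $q$-piece disjunction.
> 4. **Polish.** Otherwise, take a minimizer of $f$ over $\mathcal T(\hat U)$ as the incumbent, and set $\tau$ to its value. Open one child, a copy of $\mathcal N$.
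>
> When no node is open, return the incumbent.

Each node requires at most three convex optimization problems. Like BCLP, we assume that they are solved exactly. Corollary 2 does not need this assumption.

**Theorem 1.** *For every instance of (1), every $0<\epsilon\le1$, and every node selection rule, Algorithm 1 returns an $\epsilon$-feasible point of value at most $Z^\star$. Its tree has depth at most $H+1\le 64k/\epsilon+1$, and the number of nodes is at most*

$$e^{3kH}=\Big(1+\frac{64k}{n\epsilon}\Big)^{3nk}\le e^{192k^2/\epsilon}.$$

*Proof of Theorem 1.* Call a node *active* if it reaches Step 2. Call $\hat W$ its *center*, and put $\psi_{\mathcal N}=\Psi(\hat W)\in[0,H]$.

In Step 4, the center belongs to $\mathcal T(\hat U)$ and has value at most $\tau$. Hence $\tau$ never increases. If $\mathcal N'$ is an active child of $\mathcal N$, its center $W'$ therefore lies in $\mathcal L_{\mathcal N}$, and Lemma 2 applies with $h=0$ and $\Delta=U'-\hat U$. We claim that

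$$
\psi_{\mathcal N'}\le\psi_{\mathcal N}-1\quad\text{for each active child }\mathcal N',\qquad
\sum_{\text{active children }\mathcal N'}e^{2k\psi_{\mathcal N'}}\le\tfrac34\,e^{2k\psi_{\mathcal N}}. \tag{7}
$$

*Case 1: $\mathcal N$ is branched.* Put $\sigma=\eta+x^\top\hat\Sigma x>17\eta$, $t=2\eta/\sigma<1/8$, and $\hat u=\hat U^\top x$. The center of the child with box $B=\prod_jB_j$ satisfies $x^\top\Sigma'x\le k/q^2\le\eta$. The argument of $\phi$ in (6) is thus at most $t$, and

$$
\psi_{\mathcal N}-\psi_{\mathcal N'}\ge\log\frac1t-1+\frac1\sigma\sum_{j=1}^k\operatorname{dist}(\hat u_j,B_j)^2. \tag{8}
$$

Since $\log8-1>1.07$, the first part of (7) holds.

Let $J_1,\dots,J_q$ be the intervals that partition $[-1,1]$. Summing over all boxes in (8) gives

$$
\sum_{\mathcal N'}e^{2k(\psi_{\mathcal N'}-\psi_{\mathcal N})}\le\prod_{j=1}^k\Big[e^2t^2\sum_{i=1}^q e^{-2k\operatorname{dist}(\hat u_j,J_i)^2/\sigma}\Big]. \tag{9}
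$$

Fix an interval containing $\hat u_j$. The $i$-th interval on either side of it is at distance at least $2(i-1)/q$ from $\hat u_j$. The inner sum in (9) is therefore at most

$$3+2\sum_{i\ge1}e^{-8ki^2/(q^2\sigma)}\le3+q\sqrt{\frac{\pi\sigma}{8k}}\le3+\frac{9\sqrt\pi}{16\sqrt t}\le3+\frac1{\sqrt t}.$$

The first inequality compares the sum with a Gaussian integral. The second uses $q\le\frac98\sqrt{k/\eta}$, which holds because $\sqrt{k/\eta}\ge8$. Each factor in (9) is then at most

$$e^2(3t^2+t^{3/2})\le e^2\big(3/64+8^{-3/2}\big)<0.68.$$

This proves the second part of (7).

*Case 2: $\mathcal N$ is polished.* Suppose that its child $\mathcal N'$ is active, and let $\tau'$ be the incumbent value when $\mathcal N'$ is selected. Then $\tau'\le\min_{\mathcal T(\hat U)}f$, and some $W^\circ\in\mathcal N'$ has value strictly below $\tau'$.

For $\alpha\in(0,1]$, the point $(1-\alpha)W'+\alpha W^\circ$ also has value strictly below $\tau'$, so it lies outside $\mathcal T(\hat U)$. Letting $\alpha\downarrow0$ shows that $\lambda_{\max}(\Sigma'+\Delta\Delta^\top)\ge\epsilon=64\eta$.

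Let $y$ be a corresponding unit eigenvector, and put

$$\sigma=\eta+y^\top\hat\Sigma y\le17\eta,\qquad r=\frac{\eta+y^\top\Sigma'y}{\sigma},\qquad w=\frac{\|\Delta^\top y\|^2}{\sigma}.$$

Then $r+w\ge65/17$. By Lemma 2,

$$\psi_{\mathcal N}-\psi_{\mathcal N'}\ge\phi(r)+w\ge\phi(r+w)\ge\phi(65/17)>1.$$

There is only one child and $e^{-2k}<3/4$, so (7) holds.

*Depth and size.* By (7), active nodes have depth at most $H$. The tree thus has depth at most $H+1$, and the algorithm terminates.

Give each active node the weight $e^{2k\psi_{\mathcal N}}\ge1$. By (7), the total weight at depth $\ell$ is at most $(3/4)^\ell e^{2kH}$. Hence there are at most $4e^{2kH}$ active nodes. Since $e^H\ge1+k/\eta$, we have $q\le\frac98e^{H/2}$ and $e^{H/2}\ge8$. The total number of nodes is at most

$$1+4q^ke^{2kH}\le5(9/8)^ke^{5kH/2}\le8^ke^{5kH/2}\le e^{3kH}.$$

*Correctness.* Let $P=UU^\top$ be an optimal rank-$k$ projection. Whenever $(P,U)$ lies in an active node, it lies in one of that node's children. It therefore lies in a fathomed node, and $\tau\le f(P)=Z^\star$ when this node is fathomed. So an incumbent exists, and the final one has value at most $Z^\star$. It is $\epsilon$-feasible because it belongs to some $\mathcal T(\hat U)$. ∎

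**Remark 1.** The proof uses only continuity and convexity of $f$. Theorem 1 therefore holds for minimizing any continuous convex function over rank-$k$ projections.

### 3.2. Certified Gaps and Running Time

BCLP's theorem also asserts that limit points are optimal as $\epsilon\to0$. Combining Theorem 1 with Lemma 1 gives a quantitative counterpart.

**Corollary 1.** *Let $0<\delta\le\gamma$, and run Algorithm 1 with $\epsilon=\delta/\gamma$. Let $(Y,U)$ be the output and $\tau$ its value. Then $X=X(UU^\top)$ has rank at most $k$, and*

$$\tau\le Z^\star\le F(X)\le(1+\delta)\tau.$$

*The tree has at most $(1+64k\gamma/(n\delta))^{3nk}\le(1+k\gamma/(n\delta))^{192nk}$ nodes.*

The numerical slack in the proof of Theorem 1 allows the subproblems to be solved approximately. This gives the following result, proved in Section EC.2.

**Corollary 2.** *Suppose that the data are rational and $0<\delta\le\min\{1,\gamma\}$. Let $L\ge nm$ bound the encoding length of the data and $\delta$. A deterministic algorithm finds a rational matrix $X$ with $\operatorname{Rank}X\le k$ and $F(X)\le(1+\delta)Z^\star$ using*

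$$\Big(1+\frac{k\gamma}{n\delta}\Big)^{O(nk)}L^{O(1)}\le e^{O(k^2\gamma/\delta)}L^{O(1)}$$

*bit operations. All implied constants are absolute.*

### 3.3. The Number of Pieces

The uniform disjunction gives the sharp exponent in Theorem 1. Independence of the dimension comes from the choice of branching point, and it persists with BCLP's original disjunction.

**Proposition 2.** *Suppose that Step 3 uses the two-piece disjunction at $\hat U$. Then Algorithm 1 returns an $\epsilon$-feasible, superoptimal point, with a tree of depth at most $1+68kH/\epsilon=O(k^2/\epsilon^2)$.*

*Proof of Proposition 2.* Only Case 1 of the proof of Theorem 1 changes. Put $\lambda=x^\top\hat\Sigma x>\epsilon/4=16\eta$, so that $\sigma\le17\lambda/16$. In each term of (4), one factor equals $|(\Delta^\top x)_j|$ and the other is at most $2$. Thus $x^\top\Sigma'x\le2\sqrt k\,\|\Delta^\top x\|$.

If $x^\top\Sigma'x\le\lambda/2$, the first term of (6) is at least $\phi(9/17)>0.16$. Otherwise, the second term is at least $\lambda^2/(16k\sigma)\ge\epsilon/(68k)$. In both cases the potential falls by at least $\epsilon/(68k)$. ∎

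## 4. Lower Bounds on the Size of the Tree

In this section, we show that a different choice of disjunctions or cuts cannot improve the exponent in Corollary 1 by more than a constant factor.

A *$\delta$-certificate* is a finite family of convex sets of positive semidefinite matrices with two properties:

- Their union contains every rank-$k$ projection.
- On each set, $f\ge Z^\star/(1+\delta)$.

Consider any tree with convex nodes in $(Y,U)$ that certifies a relative gap $\delta$ by minimizing $f$ over its leaves. The images of these leaves under $(Y,U)\mapsto Y$ form a $\delta$-certificate. The tree may use arbitrary valid disjunctions and cuts. It may also use symmetry-breaking constraints that retain one factor $U$ of each projection.

### 4.1. Block-Diagonal Instances

Given integers $b$ and $s$ with $d=bs\le n$, we observe $b$ consecutive diagonal blocks of size $s\times s$, each equal to the identity. No other entry is observed. This instance has a large family of optimal projections, and averaging two distant members decreases $f$ substantially.

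**Proposition 3.** *Suppose that $1\le b\le\gamma$ and $3k\le s\le k/(4\delta)$. Then the number of sets in any $\delta$-certificate for this instance is at least*

$$\Big(\frac{k\gamma}{2^{11}\,\delta d}\Big)^{dk/24}.$$

*Proof of Proposition 3.* Put $g=\gamma/b\ge1$ and $\rho=32\delta s/(kg)$. The asserted bound is $(64\rho)^{-dk/24}$, so we may assume $\rho\le1$.

*Optimal solutions.* Let $Y_1,\dots,Y_b$ be the diagonal blocks of $Y$. By (3),

$$f(Y)=\frac12\sum_{i=1}^b\operatorname{tr}(I+\gamma Y_i)^{-1}.$$

If $Y$ is a rank-$k$ projection, each block has rank at most $k$, and the traces of the blocks sum to at most $k$. Jensen's inequality, applied to the $k$ largest eigenvalues of all blocks together, gives

$$f(Y)\ge\frac b2\Big(s-k+\frac k{1+g}\Big).$$

For $Q=(Q_1,\dots,Q_b)$ with $Q_i\in\mathbb R^{s\times k}$ and $Q_i^\top Q_i=I$, form $U$ by stacking the matrices $Q_i/\sqrt b$ and $n-d$ zero rows. Then $Y(Q)=UU^\top$ is a rank-$k$ projection with blocks $P_i/b$, where $P_i=Q_iQ_i^\top$. It attains the bound above. Hence every $Y(Q)$ is optimal, and $Z^\star\le d/2$.

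*Midpoints.* Suppose that $Y(Q)$ and $Y(Q')$ lie in the same set of the certificate. Let $\cos\theta_{ij}$, for $j\in[k]$, be the singular values of $Q_i^\top Q_i'$. The eigenvalues of $(P_i+P_i')/2$ are $(1\pm\cos\theta_{ij})/2$, together with $s-2k$ zeros. Each pair contributes

$$\sum_\pm\frac1{1+g(1\pm\cos\theta_{ij})/2}=\frac{2+g}{1+g}\cdot\frac1{1+y_{ij}},\qquad y_{ij}=\frac{g^2\sin^2\theta_{ij}}{4(1+g)}\ge\frac g8\sin^2\theta_{ij}.$$

The midpoint of $Y(Q)$ and $Y(Q')$ lies in the same convex set. Consequently,

$$\frac{\delta d}2\ge\delta Z^\star\ge Z^\star-f\Big(\frac{Y(Q)+Y(Q')}2\Big)\ge\frac12\sum_{i,j}\frac{y_{ij}}{1+y_{ij}}.$$

At least half of the $bk$ fractions are therefore at most $2\delta s/k\le1/2$. For these indices, $y_{ij}\le4\delta s/k$, and so $\sin^2\theta_{ij}\le\rho$. We conclude that

$$
\Lambda(Q,Q'):=\prod_{i=1}^b\det\big(Q_i^\top(I-P_i')Q_i\big)=\prod_{i,j}\sin^2\theta_{ij}\le\rho^{bk/2}. \tag{10}
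$$

*Counting.* Fix $Q'$. Let $Q_i=G_i(G_i^\top G_i)^{-1/2}$, where the $G_i$ are independent $s\times k$ standard Gaussian matrices. The $i$-th determinant in (10) equals $\det E/\det(E+E')$, with $E=G_i^\top(I-P_i')G_i$ and $E'=G_i^\top P_i'G_i$. These are independent standard $k\times k$ Wishart matrices with $s-k$ and $k$ degrees of freedom.

By the classical formula for Wilks' statistic (Anderson 2003, Section 8.4), this ratio is distributed as a product of $k$ independent variables

$$\beta_j\sim\operatorname{Beta}(\alpha_j,k/2),\qquad\alpha_j=\frac{s-k-j+1}2,\qquad j\in[k].$$

Set $p=s/12$. Since $s\ge3k$, we have $\alpha_j-p\ge p+1/2$. For $z>1/2$,

$$(\log\Gamma)''(z)=\sum_{i\ge0}\frac1{(z+i)^2}\le\sum_{i\ge0}\frac1{(z+i)^2-1/4}=\frac1{z-1/2}.$$

It follows that

$$\log\mathbb E\,\beta_j^{-p}=\log\frac{\Gamma(\alpha_j-p)\,\Gamma(\alpha_j+k/2)}{\Gamma(\alpha_j)\,\Gamma(\alpha_j+k/2-p)}=\int_0^{k/2}\!\!\int_0^p(\log\Gamma)''(\alpha_j-p+v+w)\,dv\,dw\le\frac k2.$$

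Thus $\mathbb E\,\Lambda^{-p}\le e^{bk^2/2}\le e^{dk/6}$. By Markov's inequality, (10) holds with probability at most

$$\rho^{pbk/2}e^{dk/6}=(e^4\rho)^{dk/24}\le(64\rho)^{dk/24}.$$

Now choose one representative $Y(Q')$ from each set of the certificate that contains such a point. Every $Q$ satisfies (10) for some representative. A union bound finishes the proof. ∎

### 4.2. Optimality in All Parameters

Choosing the number and size of the blocks gives a bound of the same form as Corollary 1.

**Theorem 2.** *Let $m\ge n\ge3k$, $\gamma\ge1$, and $0<\delta\le\min\{1/12,\,2^{-15}\gamma\}$. There is an $n\times m$ instance of (1) for which every $\delta$-certificate has at least*

$$\Big(1+\frac{k\gamma}{n\delta}\Big)^{cnk}$$

*sets, where $c=10^{-6}$.*

*Proof of Theorem 2.* Set

$$R=\frac{k\gamma}\delta,\qquad D=\min\{n,\lfloor2^{-13}R\rfloor\},\qquad s=\min\Big\{D,\Big\lfloor\frac k{4\delta}\Big\rfloor\Big\},\qquad b=\Big\lfloor\frac Ds\Big\rfloor.$$

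The hypotheses give $3k\le s\le k/(4\delta)$, and $d=bs$ lies in $[D/2,D]$. If $s=D$, then $b=1\le\gamma$. Otherwise $s\ge k/(8\delta)$, so $b\le2^{-10}\gamma$. Proposition 3 therefore applies.

The ratio $r=R/d$ is at least $2^{13}$, which implies $(r/2^{11})^7\ge2r\ge1+r$. The function $\omega(z)=z\log(1+R/z)$ is increasing and concave, with $\omega(0^+)=0$ and $\omega\le R$. Hence a certificate with $N$ sets satisfies

$$\log N\ge\frac{k\,\omega(d)}{168}\ge\frac{k\,\omega(D)}{336}.$$

If $D=n$, we are done. Otherwise $D\ge2^{-14}R$, and

$$\omega(D)\ge D\log2^{13}\ge9\cdot2^{-14}R\ge9\cdot2^{-14}\omega(n).$$

Since $9\cdot2^{-14}/336>10^{-6}$, the result follows. ∎

**Remark 2.** By Lemma 1, a tree whose leaf bounds prove that an $\epsilon$-feasible point is superoptimal yields a $\gamma\epsilon$-certificate. Taking $\gamma=1$ shows that the exponent $kH$ in Theorem 1 is also optimal up to a constant factor, for $n\ge3k$ and $\epsilon\le2^{-15}$.

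**Remark 3.** Theorem 2 concerns trees that obtain their bounds from (2). It does not cover relaxations that rewrite the objective using additional moment variables, and it is not a hardness result for general algorithms.

## 5. Conclusion

Eigenvector branching at maximum-determinant points certifies low-rank matrix completion with a number of nodes bounded independently of the matrix dimensions. For large $n$, $\gamma\ge1$, and small $\delta$, the logarithm of the worst-case tree size is $\Theta(k^2\gamma/\delta)$, and no other branching scheme on the perspective relaxation achieves a smaller order. We have not optimized the constants or tested the algorithm numerically. It remains open whether lifted relaxations lower the worst-case exponent.

# Electronic Companion

## EC.1. Proof of Proposition 1

Let $T=\lfloor e^{n/16}/2\rfloor$. Draw $v_1,\dots,v_T$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Obtain $w_\ell$ from $v_\ell$ by negating its last $n/2$ entries, so that $w_\ell\perp v_\ell$.

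For $\ell<\ell'$, Hoeffding's inequality shows that each of $|v_\ell^\top v_{\ell'}|$ and $|v_\ell^\top w_{\ell'}|$ exceeds $1/2$ with probability at most $2e^{-n/8}$. Since $2T^2e^{-n/8}<1$, we can fix an outcome in which none of them does. Define

$$Y_\ell=\tfrac23v_\ell v_\ell^\top+\tfrac13w_\ell w_\ell^\top,\qquad U_\ell=\tfrac12v_\ell.$$

These pairs lie in $\mathcal R$, and every diagonal entry of $Y_\ell$ equals $1/n$. By Jensen's inequality, they all minimize $f(Y)=\frac12\sum_i(1+\gamma Y_{ii})^{-1}$ over $\mathcal R$.

The residual of the $\ell$-th pair is $\frac5{12}v_\ell v_\ell^\top+\frac13w_\ell w_\ell^\top$. This pair is therefore not $\epsilon$-feasible, and it generates the disjunction along $v_\ell$ with breakpoint $1/2$. For $\ell'>\ell$, the number $u=v_\ell^\top U_{\ell'}$ lies in $[-1/4,1/4]$, and

$$v_\ell^\top Y_{\ell'}v_\ell\le\tfrac14<\tfrac38\le\tfrac12-\tfrac u2.$$

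Thus every later pair lies in $\mathcal D(v_\ell,[-1,1/2])$. The procedure may select the $T$ pairs in order, and they lie on one branch. ∎

## EC.2. Proof of Corollary 2

If $f(0)=0$, return $X=0$. Otherwise, divide $F$, $f$, and $Z^\star$ by $F(0)=f(0)$. By (3), we then have $1/(1+\gamma)\le f\le1$ on $\mathcal R$. Put $\epsilon=\delta/(4\gamma)$, and define $\eta$, $q$, $H$, and $\Psi$ as before.

*Reduction to a test.* For rational $\tau\in[1/(1+\gamma),1]$, we construct a test that either proves $Z^\star>\tau$ or returns a feasible $X$ with $F(X)\le(1+\delta/2)\tau$.

Given this test, bisection maintains a number $\tau_-\le Z^\star$ and a solution of value at most $(1+\delta/2)\tau_+$. It starts from $\tau_-=1/(1+\gamma)$, $\tau_+=1$, and $X=0$. After $O(L)$ tests, $\tau_+\le(1+\delta/3)\tau_-$. This suffices, because $(1+\delta/2)(1+\delta/3)\le1+\delta$.

*Penalized centers.* Let $\xi=\min\{\eta/(100k),\delta\tau/10\}$ and $K=(k/\eta+1)/\xi$. A node $\mathcal N$ is defined within $\mathcal R$ by the linear inequalities $\ell_i(W)\le0$ of its disjunctions. Set

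$$h_{\mathcal N}(W)=K\max\{0,\ f(Y)-\tau,\ \ell_1(W),\ \ell_2(W),\dots\}.$$

Redefine the center $\hat W$ as the maximizer of $\Psi-h_{\mathcal N}$ over $\mathcal R$, and let $\psi_{\mathcal N}$ be the maximum.

We use the following standard result (Grötschel et al. 1988, Section 4.3). Over a convex body with known inner and outer balls and a weak membership oracle, a linear function can be weakly optimized to accuracy $2^{-r}$ in oracle time polynomial in $r$ and the input length.

The set $\mathcal R$ has a polynomial-time membership test and contains a ball of radius $n^{-O(1)}$ around $(I/(2n),0)$. The concave function $\Psi-h_{\mathcal N}$ can be evaluated to any precision and has Lipschitz constant $2^{L^{O(1)}}$. Applying the result to its hypograph, truncated below, gives its maximum to any precision in polynomial time.

The block matrix in (5) has eigenvalues in $(0,3]$, so $\Psi$ is strongly concave with modulus $1/9$. Hence $\hat W$ can also be approximated to any precision in polynomial time.

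*The test.* At each node, verify one of the overlapping conditions $\psi_{\mathcal N}<0$ and $\psi_{\mathcal N}\ge-1$.

In the first case, fathom the node. This is valid because $\Psi-h_{\mathcal N}=0$ at any point of $\mathcal N$ with $\Sigma=0$ and $f(Y)\le\tau$. If all leaves are fathomed, then $Z^\star>\tau$.

In the second case, $h_{\mathcal N}(\hat W)\le H+1\le K\xi$. So $f(\hat Y)\le\tau+\xi$, and $\hat W$ violates each linear inequality by at most $\xi$. From an accurate approximation of $\hat\Sigma$, we can do one of the following.

1. Verify that $\hat\Sigma\preceq\epsilon I$. Lemma 1 then gives
$$F(X(\hat U\hat U^\top))\le(1+\delta/4)(1+\delta/10)\tau\le(1+3\delta/8)\tau.$$
On matrices of spectral norm at most $2$, the map $U\mapsto F(X(UU^\top))$ has Lipschitz constant $2^{L^{O(1)}}$. A sufficiently close rational $\tilde U$ therefore gives a rational matrix $X(\tilde U\tilde U^\top)$ of rank at most $k$ and value at most $(1+\delta/2)\tau$. Return it.

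2. Find a rational unit vector $x$ of polynomial encoding length with $x^\top\hat\Sigma x>\epsilon/4$. To do so, round an approximate leading eigenvector in stereographic coordinates. Branch along $x$ as in Step 3.

*Size of the tree.* Let $\mathcal N'$ be an unfathomed child of $\mathcal N$, with center $W'$ and box $B$. Since $h_{\mathcal N'}\ge h_{\mathcal N}$, Lemma 2 with $\mathcal L=\mathcal R$ and $h=h_{\mathcal N}$ bounds $\psi_{\mathcal N}-\psi_{\mathcal N'}$ below by the right side of (6).

Each summand in (4) is at most $1/q^2$ for every real $u_j$. As $W'$ violates the inequalities of $\mathcal N'$ by at most $\xi$,

$$x^\top\Sigma'x\le\eta+\xi,\qquad(\Delta^\top x)_j^2\ge\operatorname{dist}(\hat u_j,B_j)^2-4\xi.$$

Case 1 of the proof of Theorem 1 uses only that $\|x\|=1$ and $x^\top\hat\Sigma x>\epsilon/4$. Inequality (8) therefore holds with an additive loss of at most

$$\frac{\xi}{2\eta}+\frac{4k\xi}{\sigma}\le\frac{k\xi}\eta\le0.01.$$

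Because $1.07-0.01>1$ and $0.68\,e^{0.02}<3/4$, both parts of (7) remain valid.

Unfathomed nodes now have $\psi_{\mathcal N}\in[-1,H]$. The same count gives depth at most $H+2$ and at most $e^{2k}e^{3kH}\le e^{4kH}$ nodes. Since $H=L^{O(1)}$, every node has a description of polynomial length and is processed in time $L^{O(1)}$. Finally, $e^{4kH}=(1+256k\gamma/(n\delta))^{4nk}$, which gives the stated running time. ∎
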